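\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}

\title{PSPACE-completeness of multidimensional linear quadratic control for discrete-time systems driven by fractional noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the computational complexity of finite-horizon linear quadratic control with multiplicative fractional Gaussian noises. The Hurst parameter $H\in(0,1)$ is a fixed rational number, and the dimensions of the state, the control and the noise are part of the input. For $H=1/2$ the Riccati recursion solves the problem in polynomial time. For every $H\ne1/2$ we prove that finding the sign of a coordinate of the first optimal action, promised to have modulus at least $1/2$, is PSPACE-complete. It is PSPACE-hard even to approximate the optimal cost, or to find the first action of a control that attains it, within a factor $2^{S^\delta}$, where $S$ is the input length and $\delta=\delta(H)>0$. For a one-dimensional noise with $H\ne1/2$ and a three-dimensional state, computing the optimal cost to a prescribed number of digits is \#P-hard.
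\end{abstract}

\section{Introduction}

Since Kalman \cite{Ka}, the linear quadratic (LQ) problem has been the standard example of a control problem that can be solved in any dimension. With multiplicative white noise its solution is still given by a deterministic Riccati equation; see Wonham \cite{Wo} for continuous time and Ait Rami et al.\ \cite{ACZ} for discrete time. It also remains explicit under additive noise with arbitrary correlations \cite{DP}. With random coefficients the Riccati equation becomes a backward stochastic equation, as found by Bismut \cite{Bi}.

Less is known when the noise is both multiplicative and correlated. Hu and Zhou \cite{HZ} optimize over Markov feedbacks for scalar systems driven by fractional Brownian motion (FBM). Li et al.\ \cite{LXZ} study a discrete-time model with colored multiplicative noise. Han and Li \cite{HL} give a maximum principle for discrete-time systems driven by fractional noises, and describe the optimal LQ control through a coupled forward-backward system; see \cite{HL2} for an infinite horizon. Recently Han, Hu and Li \cite{HHL} obtained a feedback form in continuous time, for $H>1/2$, from a backward stochastic Riccati equation. The solutions of these backward equations depend on the whole history of the noise. Such histories can be approximated by Markovian lifts \cite{BB}, signatures \cite{ABS} or, for short memory, finite windows \cite{LK}. These works leave open whether the fractional LQ problem has any solution as effective as the classical Riccati recursion.

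We show that it does not, unless $\mathrm{P}=\mathrm{PSPACE}$. Let $B^H$ be an $m$-dimensional FBM with independent components, and let $\xi_n=B^H(n+1)-B^H(n)$. Each component $\xi^j$, which we call a \emph{channel}, is a stationary centered Gaussian sequence with covariance
\[
\rho(r)=\tfrac12\big(|r+1|^{2H}+|r-1|^{2H}-2|r|^{2H}\big).
\]
We consider the matrix form of the problem in \cite[Section 4]{HL}. The state $X_n\in\mathbb R^d$ and the adapted control $u_n\in\mathbb R^k$ satisfy
\begin{equation}\label{state}
X_{n+1}=A_nX_n+B_nu_n+\sum_{j=1}^m\big(C^j_nX_n+D^j_nu_n\big)\xi^j_n,\qquad X_0=x,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(u)=\E\Big[\sum_{n=0}^{N-1}\big(X_n^\top Q_nX_n+u_n^\top R_nu_n\big)+X_N^\top GX_N\Big],\qquad V=\inf_uJ(u),
\end{equation}
with $Q_n,G\ge0$ and $R_n>0$. The parameter $H$ is a fixed rational number. The input consists of $x$ and the matrices, of arbitrary dimensions, and $S$ denotes its length.

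The problem can always be solved in polynomial space, and for $H=1/2$ in polynomial time (Theorem \ref{upper}). Our main result, Theorem \ref{main}, states that for every $H\ne1/2$ it is PSPACE-complete, and that it stays PSPACE-hard when a loss by a factor $2^{S^\delta}$ is allowed. Hardness is classical for games against nature \cite{Pa}, for partially observed Markov decision processes \cite{PT} and for various nonconvex design problems \cite{BT}. Here the problem is fully observed, unconstrained and strictly convex, and nothing can be encoded in the law of the noise. We know of no earlier hardness result for it.

\begin{remark}
The dimensions $d,k,m$ grow in Theorem \ref{main}. For $d=3$ and $k=m=1$ we prove a weaker statement: computing $V$ to a prescribed number of digits is \#P-hard when $H\neq 1/2$ (Theorem \ref{sharp}). We do not settle the case $d=k=m=1$.
\end{remark}

The proof rests on the following mechanism. A long product of factors that are affine in the noise behaves like the exponential of a Gaussian variable. As in Jacobson's work on exponential criteria \cite{Ja}, the noise then acts as an opponent of the controller. One would like the controller to record a binary decision by tilting a channel up or down. The obstacle is that a tilt which is correlated with the distant future is also correlated with the past. The opponent can therefore act first and make the two decisions equally costly, which replaces the minimum of their logarithmic costs by the average. We put this effect to use. An average is the toss of a fair coin, and the outcome stays in the memory of the channel, where weaker tilts can read it repeatedly. Such coins suffice to run the interactive proof for PSPACE of Lund et al.\ \cite{LFKN}, Shamir \cite{Sha} and Shen \cite{She} inside \eqref{state}.

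Section 2 gives estimates for the fractional noise and solves the Riccati equation in polynomial space. Section 3 contains the reduction and the main theorem. Section 4 treats a one-dimensional noise.

\section{Backward stochastic Riccati difference equations}

Let $\F_n=\sigma(\xi_0,\dots,\xi_{n-1})$, with $\F_0$ trivial. A control is any sequence with $u_n$ measurable for $\F_n$, and $J(u)\in[0,\infty]$. We assume throughout:
\begin{enumerate}
\item[(H2.1)] $Q_n$ and $G$ are positive semidefinite, and $R_n$ is positive definite.
\item[(H2.2)] $H\in(0,1)$ is a fixed rational number. The entries of $x$ and of all the matrices are rational and are listed in binary, with total length $S$.
\end{enumerate}
In particular $N,d,k,m\le S$. The letters $c,C$ denote positive constants that depend only on $H$ and may change from line to line.

As in \cite{HL}, we write a single channel in terms of its innovations:
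\[
\xi_n=\sum_{i\le n}b(n,i)\eta_i,\qquad \eta_n=\sum_{i\le n}a(n,i)\xi_i .
\]
The $\eta_n$ are independent standard normal variables, and $b$ is the Cholesky factor of the covariance, with $b(n,n)>0$. For $H\ne1/2$ let $\iota$ be the sign of $H-1/2$. The next lemma uses the complete monotonicity of $\iota\rho$; see Inoue \cite{In} for earlier uses of this property in prediction.

\begin{lemma}\label{noise}
Let $H\ne1/2$. There is a finite measure $\mu$ on $(0,1)$, with density at least $c(1-x)^{1-2H}$ on $[1/2,1)$, such that
\begin{equation}\label{mom}
\rho(r)=\iota\int_0^1x^{r-1}\mu(dx),\qquad cr^{2H-2}\le\iota\rho(r)\le Cr^{2H-2},\qquad r\ge1.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $b(n,n)^2\ge c_0$ for some $c_0=c_0(H)\in(0,1]$, and $\Var\E[\xi_{n+r}|\F_n]\le Cr^{2H-2}$ for $r\ge1$;
\item[(ii)] $\iota b(n+r,n)>0$ for $r\ge1$, and $\iota b(n+r,n)\ge cr^{H-3/2}$ for $4\le r\le n$.
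\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ge1$,
\begin{align*}
\rho(r)&=H(2H-1)\int_0^1\!\!\int_0^1(r+s-s')^{2H-2}\,ds\,ds'\\
&=\frac{H(2H-1)}{\Gamma(2-2H)}\int_0^\infty e^{-\lambda(r-1)}(1-e^{-\lambda})^2\lambda^{-1-2H}\,d\lambda .
\end{align*}
This gives \eqref{mom}, with $x=e^{-\lambda}$.

By \cite{MV} we may write $\xi_n=c_H\int_{\mathbb R}[(n+1-s)_+^{H-1/2}-(n-s)_+^{H-1/2}]\,dW_s$ for a Brownian motion $W$. The increments of $W$ up to time $n$ determine $\xi_0,\dots,\xi_{n-1}$. Conditioning on these increments gives $b(n,n)^2\ge c_H^2/(2H)$ and
\[
\Var\E[\xi_{n+r}|\F_n]\le c_H^2\int_r^\infty\big((s+1)^{H-1/2}-s^{H-1/2}\big)^2ds .
\]
This proves (i).

The polynomials $\varphi_n(x)=\sum_ia(n,i)x^i$ are orthonormal on the unit circle for the spectral measure of $\xi$. Put $\varphi_n^*(x)=x^n\varphi_n(1/x)$. By \eqref{mom},
\begin{equation}\label{chol}
b(n+r,n)=\E[\xi_{n+r}\eta_n]=\iota\int_0^1x^{r-1}\varphi_n^*(x)\,\mu(dx).
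\end{equation}
The Christoffel--Darboux formula \cite[Section 2.2]{Si} states that, for real $x$,
\[
\varphi_n^*(x)^2-\varphi_n(x)^2=(1-x^2)\sum_{i<n}\varphi_i(x)^2 .
\]
As $\varphi_0=1$ and $\varphi_n^*(0)=a(n,n)>0$, it follows that $\varphi_n^*>0$ on $[0,1)$. This proves the first part of (ii).

Now let $4\le r\le n$ and $1/r\le1-x\le2/r$, so that $x^r\ge1/16$. The polynomial $1+x+\dots+x^{r-1}$ has squared norm $\Var(\xi_0+\dots+\xi_{r-1})=r^{2H}$. Expanding it in the $\varphi_i$ and applying the Cauchy--Schwarz inequality gives $(r/16)^2\le r^{2H}\sum_{i<n}\varphi_i(x)^2$. Hence $\varphi_n^*(x)\ge r^{1/2-H}/16$ on an interval of $\mu$-measure at least $cr^{2H-2}$, and \eqref{chol} completes the proof.
\end{proof}

Let $M_n$ be the random $d\times(d+k)$ matrix for which \eqref{state} reads $X_{n+1}=M_n\binom{X_n}{u_n}$. The backward stochastic Riccati difference equation is
\begin{equation}\label{ric}
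\left\{\begin{array}{l}
W_n=\E[M_n^\top P_{n+1}M_n|\F_n],\qquad K_n=-(R_n+W_n^{uu})^{-1}W_n^{ux},\\[2pt]
P_n=Q_n+W_n^{xx}+W_n^{xu}K_n,\qquad P_N=G,
\end{array}\right.
\end{equation}
where superscripts denote blocks. The first assertion below is the usual completion of squares.

\begin{theorem}\label{upper}
Assume (H2.1)--(H2.2). The unique optimal control is $u_n^*=K_nX_n$, it has moments of all orders, and $V=x^\top P_0x$. Both $V$ and $u_0^*$ can be computed within $2^{-p}$ in space polynomial in $S+p$. If $H=1/2$, they can be so computed in time polynomial in $S+p$.
\end{theorem}

\begin{proof}
By backward induction, $0\le P_n\le Q_n+W_n^{xx}$, and $P_n,W_n,K_n$ have moments of all orders. Completing the square at each step gives, for every control,
\[
J(u)=x^\top P_0x+\sum_n\E\big[(u_n-K_nX_n)^\top(R_n+W_n^{uu})(u_n-K_nX_n)\big].
\]
This proves the first assertion.

Regard $P_n$ as a function of the innovations $\eta=(\eta_0,\dots,\eta_{n-1})\in\mathbb R^{mn}$. Comparison with the zero control gives $\|P_n\|\le(2+|\eta|)^{\poly(S)}$. Also $\|R_n^{-1}\|\le2^{\poly(S)}$. So the map $W_n\mapsto(K_n,P_n)$ has Lipschitz constant at most $2^{\poly(S)}(1+\|W_n\|)^2$ within distance $2^{-\poly(S)}$ of any $W_n\ge0$.

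Restrict all innovations to $[-\varrho,\varrho]$, where $\varrho\ge2$. There is $\Omega=\varrho^{\poly(S)}$ such that, on this cube, truncating the integral that defines $W_n$ creates an error at most $\Omega e^{-\varrho^2/4}$, and one step of the truncated recursion multiplies small uniform errors by at most $\Omega$. Thus $\varrho=\poly(S+p)$ gives the required accuracy. By the same bounds, the truncated solutions are Lipschitz on the cube with constants $2^{\poly(S+p)}$. Each integral may therefore be replaced by a Riemann sum of mesh $2^{-\poly(S+p)}$, and each number rounded to $\poly(S+p)$ digits. The $b(n,i)$ are computed to this accuracy by the Cholesky recursion, whose pivots are bounded below by Lemma \ref{noise}(i). Evaluating the $N$ nested sums depth first takes polynomial space.

If $H=1/2$, the $P_n$ are deterministic and $W_n$ is an explicit sum of $m+1$ matrix products. The same rounding analysis gives polynomial time.
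\end{proof}

\section{A hardness theorem}

In this section $H\ne1/2$. We reduce from the truth of quantified Boolean formulas in 3-conjunctive form, which is PSPACE-complete \cite{SM}. The reduction passes through the following one-player game.

A \emph{coin game} has a finite set $\mathcal V$ of register values, an initial value $v_0$, a final loss $\pi:\mathcal V\to\{0,\frac14,1\}$, and stages $t=0,\dots,T$. Stage $t$ has a map $f_t:\mathcal V\times\{\pm1\}\to\mathcal V$, given as a table, and is of one of three types.
\begin{itemize}
\item In a \emph{move}, the player chooses $\sigma=\pm1$ and the register changes from $v$ to $f_t(v,\sigma)$. A move with $f_t(v,\sigma)\equiv v$ is a \emph{pause}.
\item In a \emph{toss}, a fair coin $\epsilon_t=\pm1$ is tossed in view of the player. Here $f_t(v,\sigma)\equiv v$, and we put $j(t)=t$.
\item In a \emph{reading}, the register changes from $v$ to $f_t(v,\epsilon_{j(t)})$, where $j(t)<t$ is a toss fixed in advance.
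\end{itemize}
Let $U_t(v,\epsilon)\in[0,1]$ be the least expected loss from stage $t$ on, given the register $v$ and the earlier coins $\epsilon$. Thus $U_{T+1}=\pi$, and $U_t$ is obtained from $U_{t+1}$ by a minimum, an average or a substitution, according to the type of $t$.

The first lemma is Shamir's theorem \cite{Sha}, in the version of Shen \cite{She}. We recall the protocol in order to check the size of the register.

\begin{lemma}\label{game}
From a quantified Boolean formula one can construct in polynomial time a coin game in which $|\mathcal V|\le T$, stage $0$ is a move, and every toss $t$ follows a pause $t-1\ge1$. The numbers $U^\pm=U_1(f_0(v_0,\pm1))$ satisfy $U^-=1/4$, while $U^+=0$ if the formula is true and $U^+\ge1/2$ if it is false.
\end{lemma}

\begin{proof}
Replace the occurrences of each variable by innermost existential copies, tied to it by a cycle of implications. Then each of the variables $x_1,\dots,x_n$ occurs at most three times. Over any field $\mathbb F$, write the conjunction as the product of its clause polynomials. This product has degree at most three in each variable. Define operators on polynomials by
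\begin{gather*}
\forall_i\Pi=\Pi|_{x_i=0}\,\Pi|_{x_i=1},\qquad \exists_i\Pi=1-\forall_i(1-\Pi),\\
\mathsf L_i\Pi=(1-x_i)\Pi|_{x_i=0}+x_i\Pi|_{x_i=1}.
\end{gather*}
Insert $\mathsf L_1\cdots\mathsf L_i$ after the $i$-th quantifier of the prefix, obtaining a list $O_1,\dots,O_M$. Let $\Pi_M$ be the clause product and $\Pi_{l-1}=O_l\Pi_l$. Every $\Pi_l$ has degree at most three in each variable, and $\Pi_0\in\{0,1\}$ is the truth value. Choose $|\mathbb F|$ to be a power of two in $[6M,12M)$.

Before round $l$ the register holds a claimed value of $\Pi_{l-1}$ at the current point. Initially the claim is $1$. Suppose that $O_l$ acts on $x_i$. By a sequence of moves the player writes a polynomial $\chi(x_i)$ of degree at most three into the register. The register checks that $O_l\chi$ equals the claim, reading the current value of $x_i$ if $O_l=\mathsf L_i$. Then a new value of $x_i$ is tossed bit by bit and read, and the claim becomes $\chi(x_i)$. After round $M$ the register evaluates $\Pi_M$ clause by clause, reading the variables again, and compares it with the claim. The loss is $0$ if all checks succeed, and $1$ otherwise.

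The register holds a bounded number of field elements and a flag. The coins that carry the current value of $x_i$ depend only on the round. If the formula is true, the player wins by writing the restrictions of the $\Pi_l$. If a claim is false and the check succeeds, then $\chi$ differs from the restriction of $\Pi_l$, so the next claim is true with probability at most $3/|\mathbb F|$. Hence a false formula gives expected loss at least $1/2$.

Finally, let the choice $+1$ at stage $0$ start this protocol, and let $-1$ lead to an absorbing register value with loss $1/4$. Insert pauses as required.
\end{proof}

We now turn such a game into an LQ problem. Fix an integer $\nu$ with $\nu H\in\mathbb Z$ and $\nu\min(H,1-H)\ge100$. After adding pauses, $T$ is larger than any required constant. Put
\[
L=T^\nu,\qquad\alpha=T^{13},\qquad\beta=T^6,\qquad\Theta=4T^{16}\log4 .
\]
Stage $t$ occupies the steps $\tau_t\le n<\tau_{t+1}$, where $\tau_0=0$ and $\tau_t=3L(T+t)$ for $t\ge1$. A toss or a reading has the \emph{block} $I_t=\{\tau_t+L,\dots,\tau_t+2L-1\}$. Its amplitude is $a_t=\alpha$ for a toss and $a_t=-\iota\beta$ for a reading. For a move, $I_t=\emptyset$ and $a_t=0$.

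There is a \emph{main} channel $\xi^t$ for each toss $t$, and an \emph{auxiliary} channel $\xi^{t,v,\sigma}$ for each triple $(t,v,\sigma)$. For $i\in I_t$ write $\bar\xi_i=\xi_i^{j(t)}$. Identifying $\mathbb C$ with $\mathbb R^2$, the state has complex coordinates $X^{v,\sigma}$, for $v\in\mathcal V$ and $\sigma=\pm1$, and the control has complex coordinates $u^v$. Initially $X^{v_0,+}=1$ and all other coordinates vanish. Stage $t$ acts as follows.
\begin{enumerate}
\item At step $\tau_t$, set $X^{v,\sigma}\leftarrow X^{v,+}+\sigma u^v$.
\item At each step $i\in I_t$, set $X^{v,\sigma}\leftarrow\big(1+\sqrt{-1}+\sigma a_tL^{-H}\bar\xi_i\big)X^{v,\sigma}$.
\item At step $n=\tau_{t+1}-1$, set $X^{v',+}\leftarrow\sum_{(v,\sigma):\,f_t(v,\sigma)=v'}\xi_n^{t,v,\sigma}X^{v,\sigma}$ and $X^{v',-}\leftarrow0$.
\end{enumerate}
The other steps leave the state unchanged. After stage $T$ there are $4T^{16}$ more steps, during $4T^{16}\pi(v)$ of which $X^{v,+}$ is doubled. Take $Q_n=0$ and $R_n=I$, $G=I$. This is an instance of \eqref{state}--\eqref{cost} with $D_n^j=0$ and rational entries bounded by $2$. It is constructed in polynomial time.

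To analyze it, we consider real vectors $z=(z_i)$ indexed by $\bigcup_{s\ge t}I_s$. They are restricted to later blocks without change of notation. Put
\[
\|z\|=L^{1-H}\max_i|z_i|,\qquad Y_s(z)=L^{-H}\sum_{i\in I_s}z_i ,
\]
so that $|Y_s(z)|\le\|z\|$. Let $z^t$ be the vector of predictions $\E[\bar\xi_i|\F_{\tau_t}]$. Let $\theta$ be the standard Gaussian vector of all innovations of the main channels during stage $t$. Define deterministic vectors $b_i$ and a linear map $\Lambda$, both depending on $t$, by
\[
\E[\bar\xi_i|\F_{\tau_{t+1}}]=z_i^t+\langle b_i,\theta\rangle,\qquad \Lambda\theta=(\langle b_l,\theta\rangle)_{l\in\bigcup_{s>t}I_s}.
\]
Then $z^{t+1}=z^t+\Lambda\theta$. With $g(x)=\log(1+(1+x)^2)$, the block $I_t$ multiplies $|X^{v,\sigma}|^2$ by $F_t^\sigma(z^t,\theta)$, where
\[
F_t^\sigma(z,\theta)=\exp\sum_{i\in I_t}g\big(\sigma a_tL^{-H}(z_i+\langle b_i,\theta\rangle)\big).
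\]
Note that $g\ge0$, $g'(0)=1$, $|g'|\le1$ and $|g''|\le2$. Define $\Psi_{T+1}(v)=e^{\Theta\pi(v)}$ and
\begin{equation}\label{red}
\begin{aligned}
\Psi_t^\sigma(v,z)&=\E\big[F_t^\sigma(z,\theta)\,\Psi_{t+1}(f_t(v,\sigma),z+\Lambda\theta)\big],\\
\Psi_t(v,z)&=\min_{u\in\mathbb R}\big\{u^2+(1+u)^2\Psi_t^+(v,z)+(1-u)^2\Psi_t^-(v,z)\big\}.
\end{aligned}
\end{equation}
All these functions are at least $1$. Using $(1+u)^2+(1-u)^2\ge2$ and the choices $u=\pm1$, we get
\begin{equation}\label{min}
2\min_\sigma\Psi_t^\sigma\le\Psi_t\le5\min_\sigma\Psi_t^\sigma .
\end{equation}
The minimum in \eqref{red} is increasing in $\Psi_t^\pm$. It grows by a factor at most $\lambda\ge1$ when both are multiplied by $\lambda$. Since $|g'|\le1$, backward induction gives
\begin{equation}\label{lip}
|\log\Psi_t(v,z)-\log\Psi_t(v,z')|\le\sum_{s\ge t}|a_s|L^{-H}\sum_{i\in I_s}|z_i-z_i'|\le T\alpha\|z-z'\|.
\end{equation}
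The constant $T\alpha$ can be replaced by $T\beta$ if $z-z'$ vanishes on the blocks of tosses.

\begin{lemma}\label{sand}
We have $V\le\Psi_0(v_0,0)$. Every control satisfies
\[
J(u)\ge c_0^{T+1}\sum_{\sigma=\pm1}|1+\sigma u_0^{v_0}|^2\,\Psi_0^\sigma(v_0,0).
\]
\end{lemma}

\begin{proof}
Write $x_t^v=X_{\tau_t}^{v,+}$ and $\Phi_t=\sum_v|x_t^v|^2\Psi_t(v,z^t)$. Then $\Phi_{T+1}$ is the terminal cost.

At time $\tau_t$ let $u^v$ be $x_t^v$ times the minimizer in \eqref{red} at $(v,z^t)$, and let $u=0$ at other times. Each auxiliary channel enters the system at only one step. The values that enter are independent standard normal variables, independent of the main channels. Condition on the main channels before $\tau_t$ and on the auxiliary values already used. The cross terms in $\Phi_{t+1}$ then have mean zero, and we obtain $\E[|u_{\tau_t}|^2+\Phi_{t+1}]=\E\Phi_t$. Summing over $t$ proves the first claim.

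Now take any control, and let $n=\tau_{t+1}-1$. Given $\F_n$ and the main channels at step $n$, the variables $\xi_n^{t,v,\sigma}$ are independent, with variances at least $c_0$. Discarding the contribution of their conditional means gives
\[
\E[\Phi_{t+1}|\F_{\tau_t}]\ge c_0\sum_{v,\sigma}|x_t^v+\sigma u_{\tau_t}^v|^2\,\Psi_t^\sigma(v,z^t).
\]
Hence $\E[|u_{\tau_t}|^2+\Phi_{t+1}]\ge c_0\E\Phi_t$. Apply this for $t=T,\dots,1$, and the preceding display for $t=0$.
\end{proof}

The trace that stage $t$ leaves in the predictions is described by
\[
h_t=L^{-H}\sum_{i\in I_t}\Lambda b_i .
\]
Since the channels are independent, $h_t$ vanishes on $I_s$ unless $j(s)=j(t)$. In particular it vanishes on the blocks of later tosses.

\begin{lemma}\label{cov}
The following estimates hold.
\begin{enumerate}
\item[(i)] For every stage, every vector $\omega$ and every $\lambda\ge0$,
\[
\|h_t\|\le C,\qquad\|\Lambda\omega\|\le C|\omega|,\qquad\E e^{\lambda\|\Lambda\theta\|}\le2LTe^{C\lambda^2}.
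\]
For $i\in I_t$ we have $|b_i|\le1$, $\|\Lambda b_i\|\le CL^{H-1}$ and $\sum_{l\in I_t}|\langle b_i,b_l\rangle|\le C(1+L^{2H-1})$.
\item[(ii)] If $s$ is a reading, then $\kappa_s:=\iota Y_s(h_{j(s)})\ge cT^{-2}$.
\item[(iii)] If $t+1$ is a toss, then in stage $t$ there is a vector $\omega$ with $|\omega|\le C$ and $Y_{t+1}(\Lambda\omega)=1$, such that $\Lambda\omega$ vanishes on the blocks of all other tosses.
\end{enumerate}
\end{lemma}

\begin{proof}
An index $l$ in a later block satisfies $l\ge\tau_{t+1}+L$, so $|b_l|\le CL^{H-1}$ by Lemma \ref{noise}(i). This bounds $\|\Lambda\omega\|$. It also bounds the exponential moment, since there are at most $LT$ indices. For $i\in I_t$, and $l$ in the same or a later block with the same channel,
\begin{equation}\label{cc}
\langle b_i,b_l\rangle=\rho(l-i)-\sum_{n<\tau_t}b(i,n)b(l,n)=\sum_{\tau_t\le n\le\min(i,l)}b(i,n)b(l,n).
\end{equation}
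For different channels the product is zero. The first sum in \eqref{cc} is $O(L^{2H-2})$ by Lemma \ref{noise}(i) and the Cauchy--Schwarz inequality. With \eqref{mom}, this proves the rest of (i).

For (ii), let $t=j(s)$, $i\in I_t$ and $l\in I_s$. If $H<1/2$, the first sum in \eqref{cc} is nonnegative by Lemma \ref{noise}(ii). So $\langle b_i,b_l\rangle\le\rho(l-i)\le-c(LT)^{2H-2}$. If $H>1/2$, all terms of the second sum are positive. Keep those with $n<\tau_t+L/2$. For them $4\le i-n\le2L$ and $l-n\le3LT\le n$, so Lemma \ref{noise}(ii) gives
\[
\langle b_i,b_l\rangle\ge cL\cdot L^{H-3/2}(LT)^{H-3/2}.
\]
In both cases $\iota\langle b_i,b_l\rangle\ge cL^{2H-2}T^{-2}$. Sum over $i,l$ and multiply by $L^{-2H}$.

For (iii), put $\omega'=L^{-H}\sum_{l\in I_{t+1}}b_l$. This vector has $3L$ nonzero entries, all in channel $t+1$. Each has modulus at least $cL^{-1/2}$, by Lemma \ref{noise}(ii) and $t\ge1$. Thus $|\omega'|\ge c$, and we take $\omega=\omega'/|\omega'|^2$.
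\end{proof}

The next lemma shows that, inside the expectation in \eqref{red}, the factor $F_t^\sigma$ acts like a Gaussian exponential tilt. We use Gaussian interpolation rather than a pathwise expansion, so that small $H$ is covered. Put $\gamma_t=\log\E F_t^\sigma(0,\theta)$. By the symmetry $\theta\mapsto-\theta$, this number does not depend on $\sigma$.

\begin{lemma}\label{tilt}
If $\|z\|\le\alpha^3$, then
\[
\Big|\log\Psi_t^\sigma(v,z)-\gamma_t-\sigma a_tY_t(z)-\log\E\Psi_{t+1}\big(f_t(v,\sigma),z+\sigma a_th_t+\Lambda\theta\big)\Big|\le1 .
\]
\end{lemma}

\begin{proof}
For a move the left side is zero. Otherwise put $a=\sigma a_t$, $w=aL^{-H}$, $F=F_t^\sigma(z,\cdot)$ and $\Psi=\Psi_{t+1}(f_t(v,\sigma),\cdot)$. By mollification we may assume that $\log\Psi$ is smooth, with bounded first and second derivatives, and still satisfies \eqref{lip}.

We first record a moment bound. Let $\E^\Xi$ denote expectation under the Gaussian law reweighted by a positive function $\Xi$ with Lipschitz logarithm. Suppose that $|\langle b_i,\nabla_\theta\log\Xi\rangle|\le2$, and put $\zeta=\langle b_i,\theta\rangle$. Integration by parts gives $\E^\Xi\zeta^2\le1+2(\E^\Xi\zeta^2)^{1/2}$. Since $|z_i|\le\alpha^3L^{H-1}\le1$, we obtain
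\begin{equation}\label{four}
\E^\Xi\big(|z_i|+|\langle b_i,\theta\rangle|\big)\le4 .
\end{equation}
By Lemma \ref{cov}(i), the derivative of $\log F$ in the direction $b_i$ has modulus at most $C\alpha(L^{-H}+L^{H-1})\le1$. For $0\le\lambda\le1$ and any $y$, the derivative of $\log\Psi(y+\lambda\Lambda\theta)$ in that direction has modulus at most $CT\alpha L^{H-1}\le1$. So \eqref{four} applies to all the weights used below.

Let $\theta'$ be an independent copy of $\theta$, and set
\[
\psi(\lambda)=\E\Big[F(\theta)\,\Psi\Big(z+(1-\lambda)ah_t+\Lambda\big(\lambda\theta+\sqrt{1-\lambda^2}\,\theta'\big)\Big)\Big].
\]
Then $\psi(1)=\Psi_t^\sigma(v,z)$ and $\psi(0)=\E F\cdot\E\Psi(z+ah_t+\Lambda\theta)$. Differentiate, and integrate by parts in $\theta$ and $\theta'$. The second derivatives of $\Psi$ cancel, leaving
\[
\psi'(\lambda)=\E\big[F\Psi\,\langle\nabla\log\Psi,\ \Lambda\nabla\log F-ah_t\rangle\big].
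\]
Here
\[
\Lambda\nabla\log F-ah_t=w\sum_{i\in I_t}\Big(g'\big(w(z_i+\langle b_i,\theta\rangle)\big)-1\Big)\Lambda b_i .
\]
Using $|g'(x)-1|\le2|x|$, \eqref{lip}, \eqref{four} and Lemma \ref{cov}(i), we find
\[
|(\log\psi)'|\le T\alpha\cdot8w^2L\cdot CL^{H-1}\le CT\alpha^3L^{-H}\le\tfrac12 .
\]
In the same way,
\[
\Big|\frac{d}{d\lambda}\log\E F_t^\sigma(\lambda z,\theta)-aY_t(z)\Big|\le8w^2\sum_{i\in I_t}|z_i|\le8\alpha^5L^{-H}\le\tfrac12 .
\]
Integrating both estimates over $0\le\lambda\le1$ proves the lemma.
\end{proof}

We can now identify the value of the game in the logarithm of the cost.

\begin{lemma}\label{value}
There is a number $\Gamma_1$, independent of $\sigma$ and of the loss $\pi$, such that
\[
\big|\log\Psi_0^\sigma(v_0,0)-\Gamma_1-\Theta U^\sigma\big|\le(T+1)\mathcal E,\qquad\text{where }\mathcal E=T^{29/2}.
\]
\end{lemma}

\begin{proof}
Put $\kappa_t=0$ when $t$ is not a reading. Let $\Gamma_t=\sum_{s\ge t}(\gamma_s-\alpha\beta\kappa_s)$ and $q_t=\log\Psi_t-\Gamma_t$. By \eqref{min} and Lemma \ref{tilt}, for $\|z\|\le\alpha^3$,
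\begin{equation}\label{bell}
q_t(v,z)=\min_\sigma\Big\{\sigma a_tY_t(z)+\alpha\beta\kappa_t+\log\E e^{q_{t+1}(f_t(v,\sigma),\,z+\sigma a_th_t+\Lambda\theta)}\Big\}+O(1),
\end{equation}
with an error of modulus at most $3$. To the coins $\epsilon$ tossed before stage $t$ we attach the vector
\[
\bar z^t(\epsilon)=\alpha\sum_{s<t,\ s\text{ a toss}}\epsilon_sh_s ,
\]
whose norm is at most $CT\alpha$. If $t$ is a toss, then $Y_t(\bar z^t)=0$. If $t$ is a reading, Lemma \ref{cov}(ii) gives
\begin{equation}\label{lie}
\sigma a_tY_t(\bar z^t)+\alpha\beta\kappa_t=(1-\sigma\epsilon_{j(t)})\alpha\beta\kappa_t,\qquad\alpha\beta\kappa_t\ge cT^{17}\ge\Theta .
\end{equation}
We prove by backward induction that, for all $v$ and $\epsilon$,
\begin{align}
q_t(v,z)&\le\Theta U_t(v,\epsilon)+(T+1-t)\big(\beta\|z-\bar z^t\|+\mathcal E\big)&&\text{if }\|z-\bar z^t\|\le2t\alpha^2,\label{U}\\
q_t(v,\bar z^t)&\ge\Theta U_t(v,\epsilon)-(T+1-t)\mathcal E&&\text{if $t$ is not a toss}.\label{L}
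\end{align}
Both hold for $t=T+1$. Every vector at which we use \eqref{bell} has norm at most $\alpha^3$.

\emph{Upper bound.} Let $\Delta=\|z-\bar z^t\|\le2t\alpha^2$. Suppose that $\epsilon'$ is a coin history for stage $t+1$ and $\|y-\bar z^{t+1}(\epsilon')\|\le\Delta+C\beta$. Put
\[
M=\Theta U_{t+1}(v',\epsilon')+(T-t)(\beta\Delta+\mathcal E)+CT\beta^2 .
\]
For $\|y'\|\le\alpha^2$, the induction hypothesis gives $q_{t+1}(v',y+y')\le M+T\beta\|y'\|$. For $\|y'\|>\alpha^2$, \eqref{lip} gives
\[
q_{t+1}(v',y+y')\le M+T\alpha\|y'\|\le M+2T\alpha\|y'\|-T\alpha^3 .
\]
By Lemma \ref{cov}(i),
\begin{equation}\label{loc}
\begin{aligned}
\log\E e^{q_{t+1}(v',y+\Lambda\theta)}&\le M+\log\Big(2LT\big(e^{CT^2\beta^2}+e^{CT^2\alpha^2-T\alpha^3}\big)\Big)\\
&\le\Theta U_{t+1}(v',\epsilon')+(T-t)(\beta\Delta+\mathcal E)+CT^{14}.
\end{aligned}
\end{equation}
We insert this in \eqref{bell}, with $y=z+\sigma a_th_t$.
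\begin{itemize}
\item At a move, take the player's optimal $\sigma$ and $\epsilon'=\epsilon$.
\item At a reading, take $\sigma=\epsilon_{j(t)}$ and $\epsilon'=\epsilon$. Then $\|a_th_t\|\le C\beta$, and by \eqref{lie} the first two terms in braces add up to at most $\beta\Delta$.
\item At a toss, bound the minimum by the average over $\sigma$, and take $\epsilon'=(\epsilon,\sigma)$. Then $y-\bar z^{t+1}(\epsilon')=z-\bar z^t$, and the terms $\pm\alpha Y_t(z)$ cancel.
\end{itemize}
In each case \eqref{U} follows, because $CT^{14}+3\le\mathcal E$.

\emph{Lower bound.} Lemma \ref{cov}(i) gives $\E\|\Lambda\theta\|\le C\log T$. Shift $\theta$ by any vector $\omega$, and apply Jensen's inequality and \eqref{lip}. This yields
\begin{equation}\label{jen}
\log\E e^{q_{t+1}(v',y+\Lambda\theta)}\ge q_{t+1}(v',y+\Lambda\omega)-\tfrac12|\omega|^2-CT^{14}\log T .
\end{equation}
Suppose first that neither $t$ nor $t+1$ is a toss, and use \eqref{bell} and \eqref{jen} with $\omega=0$. At a move, \eqref{L} follows at once. At a reading, $h_t$ vanishes on the blocks of tosses, so removing $\sigma a_th_t$ from the argument of $q_{t+1}$ changes it by at most $CT\beta^2$. By \eqref{lie}, the choice $\sigma=\epsilon_{j(t)}$ contributes $\Theta U_t(v,\epsilon)$, up to the allowed error. The other choice contributes at least $2\Theta\ge\Theta U_t(v,\epsilon)$, up to the same error. So \eqref{L} holds.

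It remains to treat a pause $t$ followed by a toss $t+1$. Then $t+2$ is not a toss. Put
\[
U_\sigma=U_{t+2}(v,(\epsilon,\sigma)),\qquad \lambda=\frac{\Theta(U_--U_+)}{2\alpha},
\]
so that $|\lambda|\le\beta$. Let $\omega$ be given by Lemma \ref{cov}(iii), and let $z=\bar z^{t+1}+\lambda\Lambda\omega$. By \eqref{bell} and \eqref{jen} with the shift $\lambda\omega$,
\[
q_t(v,\bar z^t)\ge q_{t+1}(v,z)-CT^{14}\log T .
\]
Now $Y_{t+1}(z)=\lambda$. On the later blocks, $z+\sigma\alpha h_{t+1}$ differs from $\bar z^{t+2}(\epsilon,\sigma)$ by a vector of norm at most $C\beta$ that vanishes on the blocks of tosses. Apply \eqref{bell} and \eqref{jen}, with no shift, at stage $t+1$. Then \eqref{lip} and the induction hypothesis give
\[
q_{t+1}(v,z)\ge\min_\sigma\{\sigma\alpha\lambda+\Theta U_\sigma\}-(T-1-t)\mathcal E-CT^{14}\log T .
\]
By the choice of $\lambda$, both terms of this minimum equal $\Theta(U_++U_-)/2=\Theta U_t(v,\epsilon)$. This proves \eqref{L}.

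Finally, stage $0$ is a move and stage $1$ is not a toss. The lemma follows by applying \eqref{loc}, and \eqref{jen} together with \eqref{L}, to each $\Psi_0^\sigma(v_0,0)$.
\end{proof}

\begin{theorem}\label{main}
Fix a rational $H\in(0,1)$ with $H\ne1/2$, and consider \eqref{state}--\eqref{cost} under (H2.1)--(H2.2), with $d,k,m$ part of the input. There is $\delta=\delta(H)>0$ such that each of the following tasks is PSPACE-hard:
\begin{enumerate}
\item[(a)] to approximate $V$ within a factor $2^{S^\delta}$;
\item[(b)] to find the first action $u_0$ of some control with $J(u)\le2^{S^\delta}V$.
\end{enumerate}
Deciding whether the first coordinate of $u_0^*$ is at least $1/2$ or at most $-1/2$, given that one of the two holds, is PSPACE-complete. All of this remains true when $D_n^j=0$, $Q_n=0$, $R_n=I$, $G=I$, and all entries are bounded by $2$ and have $O(\log N)$ bits.
\end{theorem}

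\begin{proof}
Apply the construction to the game of Lemma \ref{game}, listing $\operatorname{Re}u^{v_0}$ as the first coordinate of the control. The length $S$ is polynomial in $T$, so $S^\delta\le T$ for some $\delta(H)>0$. Note that $(T+1)\mathcal E=o(\Theta)$.

By Lemma \ref{value}, the ratio $\Psi_0^-(v_0,0)/\Psi_0^+(v_0,0)$ is at least $e^{\Theta/5}$ if the formula is true, and at most $e^{-\Theta/5}$ if it is false. Let $J(u)\le2^TV$. Lemma \ref{sand} and \eqref{min} give
\[
\sum_\sigma|1+\sigma u_0^{v_0}|^2\,\Psi_0^\sigma(v_0,0)\le5\cdot2^Tc_0^{-T-1}\min_\sigma\Psi_0^\sigma(v_0,0).
\]
Hence $|u_0^{v_0}-1|<1/2$ for a true formula, and $|u_0^{v_0}+1|<1/2$ for a false one. This proves (b) and the hardness of the decision problem. That problem lies in PSPACE by Theorem \ref{upper}.

The same lemmas show that
\[
\log V=\Gamma_1+\Theta\min(U^+,1/4)+o(\Theta).
\]
Let $V'$ be the optimal cost for the same game with $\pi\equiv1/4$. Then $\log V'=\Gamma_1+\Theta/4+o(\Theta)$. So $\log(V'/V)$ is $\Theta/4+o(\Theta)$ for a true formula and $o(\Theta)$ for a false one. Approximations of $V$ and $V'$ within a factor $2^T$ separate the two cases, which proves (a).
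\end{proof}

Thus, for $H\ne1/2$, no characterization of the optimal control can be evaluated in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. This applies to \eqref{ric} and to the forward-backward systems given by the maximum principle. The conclusion does not rely on time-varying coefficients.

\begin{corollary}
For rational $H\ne1/2$ and a possibly smaller $\delta$, tasks (a) and (b) remain PSPACE-hard for time-invariant systems of arbitrary dimensions with the cost $\E\sum_{n\ge0}(X_n^\top QX_n+|u_n|^2)$.
\end{corollary}

\begin{proof}
Take the state $(X^{(0)},\dots,X^{(N)})$, starting from $(x,0,\dots,0)$, and the control $(u^{(0)},\dots,u^{(N-1)})$. At every step, set $X^{(0)}$ to zero and compute $X^{(l+1)}$ from $(X^{(l)},u^{(l)})$ and the current noise, using the matrices of step $l$ of the instance above. Let the running state cost be $|X^{(N)}|^2$. Then $(X_n^{(n)},u_n^{(n)})$ solves the original state equation, and the new cost is at least the original one. The two are equal when all other control components vanish.
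\end{proof}

\section{The case of a one-dimensional noise}

With a single channel, the memory of the noise still rules out an efficient exact solution, unless $\mathrm{P}=\mathrm{P}^{\#\mathrm P}$. Already the cost of the uncontrolled system is hard to evaluate. The proof uses interpolation along a line, as in Lipton's argument for the permanent \cite{Li}.

\begin{theorem}\label{sharp}
Fix a rational $H\in(0,1)$ with $H\ne1/2$, and let $d=3$, $k=m=1$. Under (H2.1)--(H2.2), computing $V$ within $2^{-p}$, with $p$ given in unary, is \#P-hard under Turing reductions.
\end{theorem}

\begin{proof}
Counting the perfect matchings of a graph is \#P-complete \cite{Va}. Let $(e_{ij})$ be the adjacency matrix of a graph with an even number $\ell$ of vertices. Put $\Delta=\ell+1$ and $n_j=(j-1)\Delta$. For small $\lambda\ge0$ we construct variables
\[
\zeta_j=\xi_{n_j}+\sum_{r=0}^{j-2}y_{j,r}\,\xi_{n_j+r},\qquad1\le j\le\ell,
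\]
such that
\begin{equation}\label{pre}
\Cov(\zeta_i,\zeta_j)=\rho(n_j-n_i)+\lambda e_{ij},\qquad i<j .
\end{equation}

For $j\ge2$ consider the square matrix $Z_j=(\rho(n_j-n_i+r))$, with $1\le i<j$ and $0\le r\le j-2$. By \eqref{mom} and Andr\'eief's determinant identity,
\[
|\det Z_j|=\frac1{(j-1)!}\int_{(0,1)^{j-1}}\prod_{i<l}(x_l-x_i)(x_l^\Delta-x_i^\Delta)\prod_ix_i^{\Delta-1}\mu(dx_i).
\]
The integrand is nonnegative. Restrict the $x_i$ to $j-1$ intervals in $[1/2,3/4]$, of length $1/(8\ell)$ and at mutual distance at least $1/(8\ell)$. This gives $|\det Z_j|\ge2^{-C\ell^3}$. By Cramer's rule there is an integer $\Omega=2^{O(\ell^3)}$ that bounds all the $Z_j^{-1}$ as operators from the maximum norm to the norm $|\cdot|_1$.

Let $0\le\lambda\le\lambda_0=(4\Omega)^{-\ell-1}$. Given $\zeta_1,\dots,\zeta_{j-1}$, the conditions \eqref{pre} form a linear system for $y_j$. Its matrix differs entrywise from $Z_j$ by at most $\max_{i<j}|y_i|_1$. Its right side is bounded by $\lambda+\max_{i<j}|y_i|_1$. By induction on $j$, the matrix has an inverse of norm at most $2\Omega$, and $|y_j|_1\le(4\Omega)^j\lambda$. These bounds also allow the $y_j$ to be computed to any polynomial number of digits in polynomial time.

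By Wick's formula and \eqref{pre},
\[
\Pi(\lambda):=\E\prod_{j=1}^\ell\zeta_j=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\big(\rho(n_j-n_i)+\lambda e_{ij}\big),
\]
where $\mathcal M$ runs over the pairings of $\{1,\dots,\ell\}$. So $\Pi$ is a polynomial of degree at most $\ell/2$, and its coefficient of $\lambda^{\ell/2}$ is the number of perfect matchings.

Take $B_n=D_n=0$, $Q_n=0$, $R_n=1$, and the state $(X^1,X^2,X^3)$ starting from $(1,0,1)$. During the steps $n_j,\dots,n_j+\ell-1$, add $\zeta_jX^1$ to $X^2$, one term at a time. At step $n_j+\ell$, replace $(X^1,X^2)$ by $(X^2,0)$. Keep $X^3=1$. Then $X_N^1=\prod_j\zeta_j$ for $N=\ell\Delta$. The optimal costs $V_\pm$ for the terminal costs $(X^1_N\pm X^3_N)^2$ satisfy $V_+-V_-=4\Pi(\lambda)$.

The finite difference of $\Pi$ of order $\ell/2$ and step $\lambda_0/\ell$ equals $(\ell/2)!\,(\lambda_0/\ell)^{\ell/2}$ times the number of perfect matchings. Rounding the $y_j$ multiplies errors by at most $2^{\poly(\ell)}$. Hence $\ell+2$ optimal costs, each with $\poly(\ell)$ correct digits, determine this integer.
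\end{proof}

\end{document}
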